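\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Uniform Bounds for Gaussian Process Regression\\ with Trigonometric Features:\\ A Short Proof via Two Gaussian Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Gaussian processes; Uniform uncertainty bounds; Trigonometric features; Sub-Gaussian noise; Safe learning-based control.
\end{keyword}

\begin{abstract}
A predictive controller that learns its model with a Gaussian process (GP) needs an error bound that is valid at all inputs and all times. Jagdt, Menn, Trimpe, Zeilinger and Scampicchio obtained such a bound for GP regression with deterministic trigonometric features. Their proof splits the error into four terms and imports a concentration inequality for vector-valued martingales. We give a short proof that imports no concentration or maximal inequality. It compares two Gaussian densities at the first time an error estimate fails, and then uses that both have mass one. The argument is a stripped-down form of the prior--posterior ratio method of sequential analysis. It recovers the theorem under the original assumptions, with a confidence width that is never larger. It also yields a computable bound in which truncating the kernel acts as an inflation of the posterior variance.
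\end{abstract}

\end{frontmatter}

\section{Introduction}

When a controller relies on a learned model, constraint satisfaction depends on knowing how wrong that model can be. In Model Predictive Control (MPC) with Gaussian processes (GPs), this knowledge takes the form of a confidence band around the posterior mean~\cite{koller}. The controller chooses its own data, so the band must remain valid under adaptive sampling, over the whole domain and for every sample size.

Jagdt et al.~\cite{jagdt} established such a band for a scalable model, the deterministic trigonometric feature Gaussian process (DTF-GP). Following~\cite{chowdhury}, they separate the noise from the approximation error, and they split the latter into three further terms. The probabilistic work is delegated to the self-normalized inequality of~\cite{aps,thesis}. We know of no other published proof of their theorem.

For models that contain the unknown function, the available arguments fall into four groups:
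(i) mixtures of noise martingales,
(ii) variational and regret arguments,
(iii) mixtures of likelihood ratios, and
(iv) prior--posterior ratios.
Group (i) goes back to Robbins and Siegmund~\cite{robbins}. One averages exponential supermartingales against a Gaussian, evaluates the average, and estimates the regularization bias afterwards~\cite{pena,aps}; see~\cite[Ch.~20]{lattimore} for a compact account.
Group (ii) obtains self-normalized inequalities from the variational formula for relative entropy~\cite{ziemann,chugg} or from regret bounds for online regression~\cite{chen}.
Group (iii) handles bias and noise together, so that their contributions add in squares~\cite{flynn23,flynn24}.
Group (iv) tracks the posterior density at the true parameter~\cite{waudby,neiswanger}. The simplest derivation known to us is of this kind and is due to Kirschner et al.~\cite{kirschner}. They construct a mixture martingale, apply Ville's inequality, rewrite the outcome by Bayes' rule, and insert the conjugate Gaussian posterior. A further argument covers sub-Gaussian noise.

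This paper shortens the last route and applies it to the DTF-GP, whose feature space need not contain the unknown function. Its contributions are:
(i) a self-contained proof of the main theorem of~\cite{jagdt}, whose probabilistic part consists of one identity between two densities and one integration;
(ii) a smaller confidence width, together with a computable version of it.
The probabilistic principle belongs to the works cited above, and the ellipsoid reached in the proof is that of~\cite{flynn23,flynn24,kirschner}. Relative to those works, the gain is the removal of intermediate steps, and we claim no new concentration inequality.

\section{Problem statement}
\label{sec:problem}

An unknown function $g$, for instance one component of the mismatch between a plant and its nominal model, is observed on a compact set $\mathcal Z\subset\mathbb R^d$ through
\begin{equation}
\label{eq:data}
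y_i=g(z_i)+\varepsilon_i,\qquad i\ge1 .
\end{equation}
For a filtration $(\mathcal F_i)_{i\ge0}$, the input $z_i\in\mathcal Z$ is $\mathcal F_{i-1}$-measurable. The noise $\varepsilon_i$ is $\mathcal F_i$-measurable and conditionally $R$-sub-Gaussian, that is,
\begin{equation}
\label{eq:subg}
\mathbb E\bigl[e^{t\varepsilon_i-R^2t^2/2}\mid\mathcal F_{i-1}\bigr]\le1
\quad\text{for all }t\in\mathbb R .
\end{equation}
As usual, $t$ may be any $\mathcal F_{i-1}$-measurable real random variable. This is immediate if $t$ takes finitely many values, and Fatou's lemma gives the general case.

Fix a feature map $\phi:\mathcal Z\to\mathbb R^M$ and a nominal noise level $\sigma_n>0$, which need not equal $R$. Let $\Phi_N$ have rows $\phi(z_1)^\top,\dots,\phi(z_N)^\top$, and put
\[
V_N\doteq\sigma_n^2I+\Phi_N^\top\Phi_N,\qquad V_0\doteq\sigma_n^2I .
\]
The subscript $1{:}N$ stacks the first $N$ terms of a sequence, or the values of a function at $z_1,\dots,z_N$. We write $\|v\|_A^2\doteq v^\top Av$. The GP with kernel $\phi(z)^\top\phi(z')$ has posterior mean and standard deviation
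\begin{align}
\mu_N(z)&=\phi(z)^\top V_N^{-1}\Phi_N^\top y_{1:N},\label{eq:mean}\\
\sigma_N(z)&=\sigma_n\|\phi(z)\|_{V_N^{-1}}.\label{eq:sd}
\end{align}
The task is to bound $|g(z)-\mu_N(z)|$ for all $z$ and $N$ on a single event of high probability.

\section{Deterministic trigonometric features}
\label{sec:features}

We recall the model of~\cite{jagdt}. Section~\ref{sec:kernel} defines the features, and Section~\ref{sec:space} records the one property of the function class that the main proof uses.

\subsection{Finite-dimensional kernel approximation}
\label{sec:kernel}

Given periods $T_1,\dots,T_d>0$, let $\omega^{(1)},\omega^{(2)},\dots$ list the vectors $(q_1/T_1,\dots,q_d/T_d)$ with $q\in\mathbb Z^d\setminus\{0\}$, taking one from each pair $\pm q$. For summable positive weights $\lambda^{(s)}$, set $\phi_0\doteq\sqrt{\lambda^{(0)}}$ and, for $s\ge1$,
\begin{align*}
\phi_{2s-1}(z)&\doteq\sqrt{2\lambda^{(s)}}\cos(2\pi z^\top\omega^{(s)}),\\
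\phi_{2s}(z)&\doteq\sqrt{2\lambda^{(s)}}\sin(2\pi z^\top\omega^{(s)}).
\end{align*}
The full kernel is $k_{\mathrm{DTF}}(z,z')=\sum_{m\ge0}\phi_m(z)\phi_m(z')$. The DTF-GP keeps the first $Q$ frequencies, so that $M=2Q+1$ and $\phi=(\phi_0,\dots,\phi_{M-1})^\top$.

\subsection{Hypothesis space}
\label{sec:space}

The reproducing kernel Hilbert space $\mathcal H$ of $k_{\mathrm{DTF}}$ consists of the periodic functions $g=\sum_{m\ge0}\theta_m\phi_m$ with $\|g\|_{\mathcal H}^2=\sum_{m\ge0}\theta_m^2<\infty$. The orthogonal projection $P$ onto the retained features drops the terms with $m\ge M$. With $\theta\doteq(\theta_0,\dots,\theta_{M-1})^\top$, we therefore have
\begin{equation}
\label{eq:theta}
Pg=\phi^\top\theta,\qquad \|\theta\|_2=\|Pg\|_{\mathcal H}\le\|g\|_{\mathcal H}.
\end{equation}

\section{Uniform uncertainty bound}

Section~\ref{sec:main} states the bound and compares its proof with the earlier ones. Section~\ref{sec:proj} then removes the terms that involve the unknown residual $g-Pg$.

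\subsection{Main result}
\label{sec:main}

\begin{thm}
\label{thm:main}
In the setting of Sections~\ref{sec:problem} and~\ref{sec:features}, let $g\in\mathcal H$ with $\|g\|_{\mathcal H}\le B$, and let $\delta\in(0,1]$. Define
\begin{align*}
\gamma_N&\doteq\frac{R}{\sigma_n}\sqrt{2\ln\Bigl(\tfrac1\delta\sqrt{\det(I+\sigma_n^{-2}\Phi_N^\top\Phi_N)}\Bigr)},\\
\rho_N&\doteq\frac1{\sigma_n}\bigl\|\Phi_N^\top(g-Pg)_{1:N}\bigr\|_{V_N^{-1}} .
\end{align*}
There is an event of probability at least $1-\delta$ on which, for every $N\ge1$ and every $z\in\mathcal Z$,
\begin{equation}
\label{eq:main}
\begin{aligned}
&|g(z)-\mu_N(z)|\le|g(z)-Pg(z)|\\
&\qquad+\sigma_N(z)\Bigl(\sqrt{\|Pg\|_{\mathcal H}^2+\gamma_N^2}+\rho_N\Bigr).
\end{aligned}
\end{equation}
In particular, with $\beta_N\doteq B+\gamma_N+\rho_N$,
\begin{equation}
\label{eq:source}
|g(z)-\mu_N(z)|\le|g(z)-Pg(z)|+\sigma_N(z)\beta_N .
\end{equation}
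\end{thm}

\begin{pf*}{Proof sketch.}
Noise and regularization enter the error through a single vector $S_N$. Let $p_N$ be the Gaussian density with mean $V_N^{-1}S_N$ and covariance $R^2V_N^{-1}$. At the first time $\tau$ at which $S_N$ is too large, $p_\tau$ lies below $\delta p_0$ times a random factor of mean at most one. Both densities integrate to one, so such a time exists with probability at most $\delta$. Appendix~\ref{app:main} contains the complete argument. \hfill$\blacksquare$
\end{pf*}

Inequality~\eqref{eq:source} is \cite[Theorem~2]{jagdt}, with the same assumptions and constants. The proof in~\cite[Appendix~D]{jagdt} makes three Cauchy--Schwarz estimates, one of which needs an additional matrix inequality for the bias. It then cites the self-normalized inequality, whose proof in~\cite{aps} uses supermartingale convergence, the closed-form evaluation of a Gaussian mixture, and a stopping argument. Here Cauchy--Schwarz is used once. The bias needs no estimate, since it only sets the center of $p_0$. The imported inequality is replaced by the identity~\eqref{eq:key} and its integrated consequence~\eqref{eq:mass}.

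One could also assemble a proof from~\cite{kirschner} by applying its ellipsoid to the data $y_i-(g-Pg)(z_i)$. That route passes through a likelihood, a mixture process and its supermartingale property, a maximal inequality, and the computation of a posterior. Although~\eqref{eq:key} can be read as Bayes' rule, it is checked by expanding a square and holds for every noise sequence, so no likelihood or posterior has to be derived. Moreover, we stop at the first failure before integrating, a device of Freedman~\cite{freedman} also used in~\cite{aps}. The only integrals left to evaluate are then those of two probability densities.

\begin{rem}[Generality]
The proof uses the trigonometric structure only through~\eqref{eq:theta}. It applies to any measurable feature map and any fixed $\theta\in\mathbb R^M$, with $\phi^\top\theta$ and $\|\theta\|_2$ in place of $Pg$ and $\|Pg\|_{\mathcal H}$. This includes the combination of linear and trigonometric features used for MPC in~\cite{jagdt}.
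\end{rem}

\subsection{Projection error bound}
\label{sec:proj}

The width in~\eqref{eq:main} involves only the part $\|Pg\|_{\mathcal H}$ of the norm of $g$. The orthogonal part is therefore available to control the truncation error.

\begin{prop}
\label{prop:proj}
Let $\kappa^2\doteq2\sum_{s>Q}\lambda^{(s)}$ and
\[
\bar\sigma_N^2(z)\doteq\sigma_N^2(z)+\kappa^2\Bigl(1+\frac{\sqrt N\,\sigma_N(z)}{\sigma_n}\Bigr)^2 .
\]
On the event of Theorem~\ref{thm:main}, for every $N\ge1$ and $z\in\mathcal Z$,
\[
|g(z)-\mu_N(z)|\le\bar\sigma_N(z)\sqrt{B^2+\gamma_N^2}.
\]
\end{prop}

\begin{pf*}{Proof sketch.}
Both residual terms in~\eqref{eq:main} are bounded by multiples of $\kappa\|g-Pg\|_{\mathcal H}$. They combine with the remaining term by Pythagoras' theorem; see Appendix~\ref{app:proj}. \hfill$\blacksquare$
\end{pf*}

For the squared-exponential parametrization of~\cite{jagdt}, the index $q\in\mathbb Z^d$ has weight $C\exp(-\sum_ja_jq_j^2/T_j^2)$ with $C,a_j>0$. The sum over $\mathbb Z^d$ factorizes, which gives
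\[
\kappa^2=C\prod_{j=1}^d\Bigl(\sum_{\ell\in\mathbb Z}e^{-a_j\ell^2/T_j^2}\Bigr)-C-2\sum_{s=1}^Q\lambda^{(s)} .
\]

\section{Conclusions}

The uniform uncertainty bound for the DTF-GP follows from one formula for the regression error and one comparison of Gaussian densities. The proof starts from the definition of sub-Gaussian noise and uses the Cauchy--Schwarz inequality, the tower property and Tonelli's theorem. It gives a width no larger than the original one at the same confidence level, so the result can be used wherever the theorem of~\cite{jagdt} is invoked.

\begin{thebibliography}{99}

\bibitem{thesis}
Y.~Abbasi-Yadkori. \emph{Online Learning for Linearly Parametrized Control Problems}. PhD thesis, University of Alberta, 2012.

\bibitem{aps}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Online least squares estimation with self-normalized processes: An application to bandit problems. arXiv:1102.2670, 2011.

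\bibitem{chen}
F.~Chen, J.~Qian, A.~Rakhlin, and N.~Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

\bibitem{chowdhury}
S.~R. Chowdhury and A.~Gopalan. On kernelized multi-armed bandits. In \emph{International Conference on Machine Learning}, 2017.

\bibitem{chugg}
B.~Chugg and A.~Ramdas. A variational approach to dimension-free self-normalized concentration. arXiv:2508.06483, 2025.

\bibitem{pena}
V.~H. de~la Pe\~na, M.~J. Klass, and T.~L. Lai. Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. \emph{Annals of Probability}, 32:1902--1933, 2004.

\bibitem{flynn24}
H.~Flynn and D.~Reeb. Tighter confidence bounds for sequential kernel regression. arXiv:2403.12732, 2024.

\bibitem{flynn23}
H.~Flynn, D.~Reeb, M.~Kandemir, and J.~Peters. Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures. arXiv:2309.14298, 2023.

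\bibitem{freedman}
D.~A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3:100--118, 1975.

\bibitem{jagdt}
J.~Jagdt, J.~Menn, S.~Trimpe, M.~N. Zeilinger, and A.~Scampicchio. Scalable Gaussian process regression via deterministic trigonometric features: Uniform bounds for safe model predictive control. arXiv:2608.16415, 2026.

\bibitem{kirschner}
J.~Kirschner, A.~Krause, M.~Meziu, and M.~Mutn\'y. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.

\bibitem{koller}
T.~Koller, F.~Berkenkamp, M.~Turchetta, and A.~Krause. Learning-based model predictive control for safe exploration. In \emph{IEEE Conference on Decision and Control}, 2018.

\bibitem{lattimore}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{neiswanger}
W.~Neiswanger and A.~Ramdas. Uncertainty quantification using martingales for misspecified Gaussian processes. arXiv:2006.07368, 2020.

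\bibitem{robbins}
H.~Robbins and D.~Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. \emph{Annals of Mathematical Statistics}, 41:1410--1429, 1970.

\bibitem{waudby}
I.~Waudby-Smith and A.~Ramdas. Confidence sequences for sampling without replacement. arXiv:2006.04347, 2020.

\bibitem{ziemann}
I.~Ziemann. A vector Bernstein inequality for self-normalized martingales. arXiv:2412.20949, 2024.

\end{thebibliography}

\section*{Appendix}

\appendix

Appendix~\ref{app:main} proves the main result, and Appendix~\ref{app:proj} derives its computable version. Neither relies on any of the cited works.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $r\doteq g-Pg$ and, for $N\ge0$,
\[
S_N\doteq-\sigma_n^2\theta+\sum_{i=1}^N\phi(z_i)\varepsilon_i .
\]
By~\eqref{eq:data} and~\eqref{eq:theta}, $\Phi_N^\top y_{1:N}=V_N\theta+S_N+\Phi_N^\top r_{1:N}$, so that
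\[
g(z)-\mu_N(z)=r(z)-\phi(z)^\top V_N^{-1}\bigl(S_N+\Phi_N^\top r_{1:N}\bigr).
\]
By Cauchy--Schwarz, the triangle inequality and~\eqref{eq:sd}, the bound~\eqref{eq:main} holds for all $z$ whenever
\begin{equation}
\label{eq:ellipsoid}
\|S_N\|_{V_N^{-1}}^2\le\sigma_n^2\bigl(\|\theta\|_2^2+\gamma_N^2\bigr).
\end{equation}
Let $\tau$ be the first $N\ge1$ at which~\eqref{eq:ellipsoid} fails, with $\tau=\infty$ if there is none. We must show that $\mathbb P[\tau<\infty]\le\delta$. We may assume $R>0$, since for $R=0$ the noise vanishes almost surely and~\eqref{eq:ellipsoid} follows from $V_N\succeq\sigma_n^2I$.

Let $p_N$ be the density of $\mathcal N(V_N^{-1}S_N,R^2V_N^{-1})$ on $\mathbb R^M$:
\[
p_N(v)=\frac{\sqrt{\det V_N}}{(2\pi R^2)^{M/2}}
\exp\Bigl(-\frac{\|V_Nv-S_N\|_{V_N^{-1}}^2}{2R^2}\Bigr).
\]
The density $p_0$ is deterministic, and $\|S_0\|_{V_0^{-1}}^2=\sigma_n^2\|\theta\|_2^2$. Taking logarithms shows that~\eqref{eq:ellipsoid} is equivalent to $p_N(0)\ge\delta p_0(0)$. Expanding the square gives
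\[
\ln\frac{p_N(v)}{p_N(0)}=\frac{2v^\top S_N-v^\top V_Nv}{2R^2}.
\]
Observation $i$ adds $t_i\varepsilon_i-R^2t_i^2/2$ to the right-hand side, where $t_i\doteq v^\top\phi(z_i)/R^2$. Hence
\begin{equation}
\label{eq:key}
p_N(v)=\frac{p_N(0)}{p_0(0)}\;p_0(v)\,
\underbrace{\prod_{i=1}^Ne^{t_i\varepsilon_i-R^2t_i^2/2}}_{\doteq\,L_N(v)} .
\end{equation}

Fix an integer $K\ge1$. Since $t_i\mathbf 1_{\{i\le\tau\}}$ is $\mathcal F_{i-1}$-measurable, we can use it as $t$ in~\eqref{eq:subg}, successively for $i=K,\dots,1$. This gives $\mathbb E[L_{\min(\tau,K)}(v)]\le1$ for every $v$. At $N=\tau$, the fraction in~\eqref{eq:key} is smaller than $\delta$. As $p_\tau$ and $p_0$ both integrate to one, Tonelli's theorem yields
\begin{equation}
\label{eq:mass}
\begin{aligned}
\mathbb P[\tau\le K]
&=\int\mathbb E\bigl[\mathbf 1_{\{\tau\le K\}}\,p_\tau(v)\bigr]\,\mathrm dv\\
&\le\delta\int p_0(v)\,\mathbb E\bigl[L_{\min(\tau,K)}(v)\bigr]\,\mathrm dv\le\delta .
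\end{aligned}
\end{equation}
Letting $K\to\infty$ proves~\eqref{eq:main}. Finally, \eqref{eq:source} follows because $(\|Pg\|_{\mathcal H}^2+\gamma_N^2)^{1/2}\le B+\gamma_N$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:proj}}
\label{app:proj}

Pairing each sine with its cosine gives $\sum_{m\ge M}\phi_m(z)^2=\kappa^2$. By Cauchy--Schwarz, $r=\sum_{m\ge M}\theta_m\phi_m$ therefore satisfies $|r(z)|\le\kappa\|r\|_{\mathcal H}$ for every $z$. Since $\Phi_N^\top\Phi_N\preceq V_N$, the matrix $\Phi_NV_N^{-1/2}$ and its transpose have operator norm at most one. Thus
\[
\sigma_n\rho_N\le\|r_{1:N}\|_2\le\sqrt N\,\kappa\|r\|_{\mathcal H},
\]
and the right-hand side of~\eqref{eq:main} is at most
\[
\sigma_N(z)\sqrt{\|Pg\|_{\mathcal H}^2+\gamma_N^2}
+\kappa\Bigl(1+\frac{\sqrt N\sigma_N(z)}{\sigma_n}\Bigr)\|r\|_{\mathcal H}.
\]
The claim follows from Cauchy--Schwarz in $\mathbb R^2$ and $\|Pg\|_{\mathcal H}^2+\|r\|_{\mathcal H}^2=\|g\|_{\mathcal H}^2\le B^2$. \hfill$\blacksquare$

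\end{document}
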